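# The Price of No-Harm Constraints in Counterfactual Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust counterfactual classifier of Kim, Kennedy and Zubizarreta converges at rate $r=n^{-1/2}+\epsilon\delta$, where $\epsilon$ and $\delta$ are the nuisance errors, provided its constraints are known. We determine how much of this rate survives for a basic family of estimated constraints: no protected group may have a larger counterfactual risk than under an incumbent classifier. Every design has a rational exponent $\alpha\in(0,1]$, determined by the subspaces that the basis spans within the groups. If the constraints may be violated by $\tau\le cr$, the minimax excess risk is of order $r(r+\tau/r)^{\alpha-1}$. A convex doubly robust program attains this frontier without any constraint qualification. For coordinate designs we compute $\alpha$ combinatorially. With $m$ groups, the best rate for a classifier that satisfies the constraints can be as slow as $n^{-1/2^m}$, even in a randomized trial.

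## 1 Introduction

A *counterfactual classifier* predicts the binary outcome that a subject would have under a specified intervention. Kim, Kennedy and Zubizarreta [1] define such a classifier as the minimizer of a counterfactual cross-entropy under smooth constraints, and estimate the objective by a doubly robust average. Their estimates of the coefficients and of the optimal value converge at rate $r=n^{-1/2}+\epsilon\delta$. Here $\epsilon$ and $\delta$ are the $L_2$ errors of the propensity score and the outcome regression.

Their constraints are known functions. They leave estimated constraints, which fairness requirements usually are, to future work, and remark that stronger assumptions will be needed. We ask what is achievable without such assumptions.

We study a requirement that arises whenever a deployed score is replaced: the new score should be at least as accurate as the old one in each protected group. The resulting program looks benign. It is smooth and convex, it is always feasible, and its solution is unique. Its objective and constraints can all be estimated uniformly at rate $r$. Nevertheless, its solution and optimal value cannot in general be estimated at that rate. Uncertainty about one group's constraint passes through shared coefficients to the next group, and each passage can take a square root of the error.

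### 1.1 Related Work

Doubly robust learning with estimated counterfactual constraints is studied in [2, 3, 4]. These papers give product-rate upper bounds for particular programs or under regularity conditions. Local minimax theory for constrained stochastic programs likewise assumes a constraint qualification [5]. Without one, the value of an estimated linear program has no uniformly consistent estimator [6].

With fully observed labels, no-harm requirements appear in [7] and high-confidence safety in [8]. Uniform convergence gives violation and excess risk of order $n^{-1/2}$ under bounds on group losses [9]. Exact feasibility at that rate follows by tightening the constraint when a strictly feasible point exists [10]. The minimax results in [11, 12] concern parity constraints and the misclassification loss. To our knowledge, the frontier below is new even with fully observed labels.

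We borrow three ideas.

- Repeated square roots are classical in error bounds for convex quadratic and semidefinite systems [13, 14], and our chain construction follows that pattern. The constants in those bounds depend on the individual system, so they do not give the uniform bounds that a minimax theorem needs.
- Our estimator is a robust counterpart in the sense of [15].
- Our model for the nuisance errors is the structure-agnostic model of [16, 17]. The mixture in Lemma A.2 adapts constructions from [17, 18].

### 1.2 Contribution

We identify the quantity that replaces a constraint qualification. It is a rational exponent attached to a finite list of subspaces (Theorem 4.1). For each design, we prove matching upper and lower bounds on the trade-off between violation and excess risk, with no logarithmic factors (Theorem 4.2). It follows that the rates in Theorem 4.1 and Corollary 4.1 of [1] have no uniform extension to estimated constraints, for any estimator (Corollary 4.1). Finally, we give an example in which the sample size needed for safe learning is doubly exponential in the number of groups (Proposition 5.1).

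## 2 Problem and Setup

We observe $n$ independent copies of $Z=(X,A,Y)$, with $A$ and $Y$ binary. The predictors $V$ and a group label $G\in\{0,\dots,m\}$ are functions of $X$. Groups $1,\dots,m$ are protected, where $m\ge1$, and group $0$ is the rest of the population. As in [1], a classifier has the form $\sigma(\beta^\top b)$, where $\sigma$ is the sigmoid and $b=b(V)\in\mathbb R^k$ is a vector of basis functions. Group $j$ contributes

$$
\mathcal L_j(\beta)=\mathbb E\Big[1(G=j)\big\{\log(1+e^{\beta^\top b})-Y^a\beta^\top b\big\}\Big]
$$

to the counterfactual cross-entropy $\mathcal L=\sum_{j=0}^m\mathcal L_j$.

Let $\mathcal B$ be a compact convex set with the incumbent coefficient $\beta^\circ$ in its interior. The target program is

$$
\underset{\beta\in\mathcal B}{\text{minimize}}\ \ \mathcal L(\beta)\qquad\text{subject to}\quad \mathcal L_j(\beta)\le \mathcal L_j(\beta^\circ),\quad j=1,\dots,m. \tag{P}
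$$

Write $\beta^*$ for its solution and $v^*$ for its value, and set

$$
\operatorname{harm}(\beta)=\max_{1\le j\le m}\{\mathcal L_j(\beta)-\mathcal L_j(\beta^\circ)\},\qquad \operatorname{regret}(\beta)=\mathcal L(\beta)-v^*.
$$

**Design.** Fix an atomless covariate law $Q$ with $\|b\|\le1$. Let $\Sigma_j=\mathbb E[1(G=j)bb^\top]$, and let $E_j$ be the range of $\Sigma_j$. Thus $E_j$ is the span of the basis vectors that occur in group $j$. We assume that $E_j\ne\{0\}$ for all $j$ and that $E_0=\mathbb R^k$. Let $\lambda$ be the smallest nonzero eigenvalue among $\Sigma_0,\dots,\Sigma_m$.

**Identification.** We assume consistency, no unmeasured confounding and positivity. Put $\pi(X)=\mathbb P(A=a\mid X)$ and $\mu(X)=\mathbb E(Y\mid X,A=a)$. Then $Y^a$ may be replaced by $\mu(X)$ in each $\mathcal L_j$.

**Statistical model.** The nuisance estimates $\hat\pi$ and $\hat\mu$ come from a separate sample and are treated as fixed. They take values in $[\kappa,1]$ and $[0,1]$ respectively, where $0<\kappa\le1/4$. The model $\mathcal P(\hat\pi,\hat\mu)$ consists of all laws with covariate distribution $Q$ such that

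$$
\pi\ge\kappa,\qquad \|\hat\pi-\pi\|_{L_2(Q)}\le\epsilon,\qquad \|\hat\mu-\mu\|_{L_2(Q)}\le\delta .
$$

We take $0\le\epsilon\le1$ and $n^{-1/2}\le\delta\le1$, and write $r=n^{-1/2}+\epsilon\delta$.

Fix $\xi\in(0,1/4]$. The *minimax regret at tolerance* $\tau\ge0$, written $\mathfrak R_n(\tau)$, is the infimum of the numbers $\mathcal E$ with the following property. For every $(\hat\pi,\hat\mu)$, some estimator $\hat\beta\in\mathbb R^k$ satisfies

$$
\inf_{\mathbb P\in\mathcal P(\hat\pi,\hat\mu)}\mathbb P\big\{\operatorname{harm}(\hat\beta)\le\tau\ \text{ and }\ \operatorname{regret}(\hat\beta)\le\mathcal E\big\}\ge1-\xi .
$$

The lower bounds allow the estimator to know $Q$. Our estimator uses only the subspaces $E_j$.

**Notation.** Let $\Pi_j$ be the orthogonal projection onto $E_j$, and put $\|x\|_j=\|\Pi_jx\|$. Sample averages are denoted by $\mathbb P_n$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the subspaces and on $\lambda,\mathcal B,\beta^\circ,\kappa,\xi$.

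## 3 Estimation Algorithm

We use the pseudo-outcome of [1] to estimate each group risk:

$$
\varphi=\hat\mu(X)+\frac{1(A=a)}{\hat\pi(X)}\{Y-\hat\mu(X)\},\qquad
\widehat{\mathcal L}_j(\beta)=\mathbb P_n\Big[1(G=j)\big\{\log(1+e^{\beta^\top b})-\varphi\,\beta^\top b\big\}\Big].
$$

Given a margin $\rho\ge0$, let $\hat\beta$ solve

$$
\begin{aligned}
&\underset{\beta\in\mathcal B}{\text{minimize}}\quad \widehat{\mathcal L}(\beta)=\textstyle\sum_{j=0}^m\widehat{\mathcal L}_j(\beta)\\
&\text{subject to}\quad \widehat{\mathcal L}_j(\beta)-\widehat{\mathcal L}_j(\beta^\circ)+\rho\,\|\beta-\beta^\circ\|_j\le\tau,\qquad j=1,\dots,m .
\end{aligned}
\tag{1}
$$

The pseudo-outcome enters only through linear terms, so this program is convex even when $\varphi$ leaves $[0,1]$. The incumbent is always feasible. The margin for a group is proportional to how much that group's scores change. A constant margin would not work, because (P) may have no strictly feasible point.

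We take $\rho=C_0r$, with $C_0$ from Lemma A.1. The choice $\rho=\tau=0$ gives the direct extension of the estimator in [1], which we call the *unadjusted program*.

## 4 Minimax Analysis

We first define the exponent. The definition involves only $E_1,\dots,E_m$.

**Definition 4.1 (Balanced pair).** Let $x\in\mathbb R^k$ and $u=(u_1,\dots,u_m)\in E_1\times\dots\times E_m$. The pair $(x,u)$ is *balanced* if

$$
\|x\|\le1,\qquad \Big\|\sum_ju_j\Big\|\le1,\qquad \langle u_j,x\rangle\ge\|u_j\|\,\|x\|_j^2\quad\text{for all }j .
$$

For $0<t\le1$, define

$$
\Omega(t)=\sup\big\{\langle u_j,x\rangle:\ (x,u)\text{ balanced},\ 1\le j\le m,\ \|x\|_j\le t\big\}.
$$

A balanced pair abstracts the Karush–Kuhn–Tucker (KKT) conditions. The vector $x$ is the displacement from the incumbent, and $u_j$ is a constraint gradient times its multiplier. Thus $\Omega(t)$ measures how much of the objective can depend on a group whose scores have moved by at most $t$.

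We call the design a *coordinate design* if each $E_j$ is spanned by the coordinate vectors in some index set $I_j$.

**Definition 4.2 (Depth).** In a coordinate design, a *chain* is a sequence $(j_1,i_1),\dots,(j_d,i_d)$ of protected groups and coordinates such that

$$
i_s\in I_{j_s}\setminus(I_{j_1}\cup\dots\cup I_{j_{s-1}})\ \text{ for all } s,\qquad i_{s-1}\in I_{j_s}\ \text{ for } s\ge2 .
$$

The *depth* is the greatest length of a chain.

**Theorem 4.1 (Design Exponent).** *For every design there is a rational number $\alpha$ such that $\Omega(t)\asymp t^\alpha$ on $(0,1]$. It satisfies*

$$
2^{1-\min(m,k)}\le\alpha\le1 .
$$

*For a coordinate design of depth $d$, we have $\alpha=2^{1-d}$.*

The next theorem is our main result.

**Theorem 4.2 (Harm–Regret Frontier).** *For every design there are constants $c,C>0$ such that, whenever $r\le c$,*

$$
\mathfrak R_n(\tau)\asymp
\begin{cases}
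r^{\alpha}, & 0\le\tau\le r^2,\\[2pt]
r^{2-\alpha}\,\tau^{\alpha-1}, & r^2\le\tau\le cr,\\[2pt]
r^2, & \tau\ge Cr .
\end{cases}
$$

*Program (1) with $\rho=C_0r$ attains the upper bound in each case.*

The first two cases combine into the single expression $r(r+\tau/r)^{\alpha-1}$. A tolerance below $r^2$ does not improve the rate. Between $r^2$ and $r$, harm can be exchanged for regret along a power law. When the tolerance passes the estimation error $r$, the regret falls from order $r$ to order $r^2$. Neither the covariate law within the subspaces nor the incumbent affects the exponent.

We now turn to the two quantities analyzed in [1].

**Corollary 4.1 (Optimal Value and Coefficients).** *Let $r\le c$. In both statements, an error bound is required to hold with probability at least $1-\xi$, uniformly over the model and the nuisance estimates.*

1. *The value of the unadjusted program estimates $v^*$ within $Cr^\alpha$. If $\alpha<1$, no estimator does so within $cr^\alpha$.*
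2. *No estimator estimates $\beta^*$ within $cr^\alpha$. Program (1) with $\tau=0$ and $\rho=C_0r$ does so within $Cr^{\alpha/2}$.*

## 5 Examples

The mechanism is visible in a quadratic caricature. Maximize $x_2$ subject to

$$
x_1^2\le\vartheta x_1,\qquad x_1^2+x_2^2\le x_1 .
$$

For small $\vartheta\ge0$ the optimum is about $\sqrt\vartheta$. If $\vartheta$ is known only to within $r$, the optimum is uncertain by about $r/\sqrt{\vartheta+r}$. Overshooting violates the first constraint by about $r(\vartheta+r)$. Taking $\vartheta$ of order $\tau/r$ gives the frontier with $\alpha=1/2$.

In the first three examples below, a protected subpopulation is divided into $m$ strata, and everyone else forms group $0$. The last column gives the minimax regret at zero harm when $\epsilon\delta\le n^{-1/2}$.

| Basis and protected groups | Depth | $\mathfrak R_n(0)$ |
|---|---|---|
| The basis has full rank in every stratum | $1$ | $n^{-1/2}$ |
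| Site intercepts and common slopes; strata are $m\ge2$ sites | $2$ | $n^{-1/4}$ |
| Linear spline in age; strata are the $m$ bands between knots | $m$ | $n^{-1/2^m}$ |
| The sets $I_j$ are the edges of a graph whose longest path has $d$ edges | $d$ | $n^{-1/2^d}$ |

In the second row, the second coordinate of a chain must be a site intercept, which no further protected group contains. In the third row, the hat basis gives $I_j=\{j-1,j\}$. The fourth row shows that computing the minimax exponent is NP-hard, since it decides whether a graph has a Hamiltonian path. A coordinate design keeps the rate $r$ at zero harm exactly when any two of $I_1,\dots,I_m$ are equal or disjoint.

The effect does not depend on a restrictive score model. Let $V\in\{0,\dots,m\}$, and let $b(V)$ be its vector of indicators. Every $(0,1)$-valued classifier based on $V$ then has the form $\sigma(\beta^\top b)$ with $\beta\in\mathbb R^{m+1}$. Give group $0$ probability $1/2$, with $V$ uniform on $\{0,\dots,m\}$. Give group $j\ge1$ probability $1/(2m)$, with $V$ uniform on $\{j-1,j\}$. Let $X=(G,V,U)$ with $U$ independent and uniform on $[0,1]$. Take $\beta^\circ=0$, and let $\mathcal B$ be the unit ball.

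**Proposition 5.1 (Doubly Exponential Sample Size).** *There is an absolute constant $c>0$ such that, in this design, for all $m,n\ge1$ and all $\epsilon,\delta$ allowed in Section 2,*

$$
\mathfrak R_n(0)\ge c\,m^{-8}\,n^{-1/2^m}.
$$

*In particular, zero harm together with regret at most $c\,m^{-8}/2$ requires $n\ge2^{2^m}$.*

## 6 Discussion

Double robustness survives the estimation of no-harm constraints, in the sense that the nuisance errors enter only through their product. The power at which that product enters is set by the way the protected groups share basis functions. An analyst can therefore find the exponent before seeing any outcomes, and can choose the basis or the tolerance accordingly.

The results have several limits. They are worst-case statements, and faster pointwise rates are possible at a regular program. The matching lower bound uses an unprotected group with a full-rank design. Outside saturated designs, it applies only to classifiers built from the given basis. Program (1) needs an upper bound on $\epsilon\delta$, and we locate the drop at $\tau\asymp r$ only up to constants.

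Two questions remain open. For the coefficients, we have placed the minimax exponent only between $\alpha/2$ and $\alpha$. We also do not know whether $\alpha$ is a power of $1/2$ for every list of subspaces.

---

# APPENDIX

## A Additional Technical Results

**Extra notation.** We center at the incumbent:

$$
\mathcal D=\mathcal B-\beta^\circ,\qquad f(z)=\mathcal L(\beta^\circ+z),\qquad g_j(z)=\mathcal L_j(\beta^\circ+z)-\mathcal L_j(\beta^\circ).
$$

Define $\hat f$ and $\hat g_j$ in the same way from the estimated risks. Let $R=\max_{\mathcal B}\|\beta\|$, and let $R_0>0$ be the radius of a closed ball about $0$ contained in $\mathcal D$. Put

$$
s_0=\sigma(-R),\qquad c_0=\frac{s_0\lambda}{4}\le\frac18,\qquad \omega=\min\Big\{\frac{R_0}{2},\ \frac{s_0\lambda}{2(m+1)}\Big\}.
$$

The functions $f$ and $g_j$ are convex on $\mathbb R^k$, their gradients have norm at most $1$, and $\nabla g_j\in E_j$. The Hessian of $\mathcal L_j$ is $\mathbb E[1(G=j)\sigma'(\beta^\top b)bb^\top]$, which does not involve $\mu$. Hence, for $y,z\in\mathcal D$,

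$$
c_0\|y-z\|_j^2\le g_j(y)-g_j(z)-\langle\nabla g_j(z),y-z\rangle\le\tfrac18\|y-z\|_j^2. \tag{2}
$$

Since $E_0=\mathbb R^k$, the first inequality also holds for $f$ with the Euclidean norm.

We use three standard facts.

**(F1)** A finite supremum of a semialgebraic function over a semialgebraic family of sets is semialgebraic in the parameter (Tarski–Seidenberg). A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic to $Kt^q$ as $t\downarrow0$, with $K\neq0$ and $q$ rational. See [19].

**(F2)** Given an atomless finite measure and finitely many integrable functions, every measurable set splits into two parts on which each function has equal integrals (Lyapunov's convexity theorem).

**(F3)** There is $H\ge1$ with the following properties, for every nonempty $J\subseteq\{1,\dots,m\}$ and $F=\sum_{j\in J}E_j$. The projection of any $x$ onto $F$ has norm at most $H\max_{j\in J}\|x\|_j$. Every $w\in F$ is a sum of vectors $w_j\in E_j$, $j\in J$, with $\sum_j\|w_j\|\le H\|w\|$. Both statements follow from the equivalence of norms on $F$.

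**Lemma A.1.** *Let $\Delta=\sum_{j=0}^m\sup_{\|\beta\|\le R}\|\nabla\widehat{\mathcal L}_j(\beta)-\nabla\mathcal L_j(\beta)\|$. There is $C_0$, depending only on $m,k,R,\kappa,\xi$, such that $\mathbb P(\Delta\le C_0r)\ge1-\xi$ throughout the model. Moreover, on $\mathcal D$,*

$$
|\hat g_j(z)-g_j(z)|\le\Delta\|z\|_j,\qquad \|\nabla\hat f-\nabla f\|\le\Delta,\qquad |\hat f-f|\le R\Delta. \tag{3}
$$

*Proof.* Write $1_j=1(G=j)$. The $j$th gradient error equals

$$
(\mathbb P_n-\mathbb P)\{1_j\,b\,\sigma(\beta^\top b)\}-(\mathbb P_n-\mathbb P)\{1_j\,b\,\varphi\}-\mathbb P\{1_j\,b\,(\pi/\hat\pi-1)(\mu-\hat\mu)\}.
$$

Symmetrization and contraction in each coordinate bound the expected supremum of the first term by an absolute multiple of $k(1+R)/\sqrt n$. The second term has expected norm at most $1/(\kappa\sqrt n)$, since $|\varphi|\le1/\kappa$. The third has norm at most $\epsilon\delta/\kappa$ by Cauchy–Schwarz. Markov's inequality gives the first claim.

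For (3), integrate the gradient errors along segments. The $j$th error lies in $E_j$, and we have $\hat g_j(0)=g_j(0)=0$ and $\widehat{\mathcal L}(0)=\mathcal L(0)=\log2$. ∎

**Lemma A.2.** *Let $\mu$ take values in $[s_0/2,1-s_0/2]$, and let $\mu'=\mu+h$ with $\|h\|_\infty\le s_0r/16$. Take $\hat\pi=1/2$ and $\hat\mu=\mu$. Then $\mathcal P(\hat\pi,\hat\mu)$ contains a law $\mathbb P$ whose risks $\mathcal L_j$ are those of $\mu$, and a finite family of laws whose risks are those of $\mu'$, with the following property. No event has probability at least $3/4$ under $\mathbb P^n$ and at most $1/4$ under the $n$-fold product of every member of the family.*

*Proof.* In all laws, set $Y=0$ when $A\ne a$. Let $\mathbb P$ have propensity $1/2$ and regression $\mu$. It suffices to show that some mixture of the product laws is within total variation $1/4$ of $\mathbb P^n$.

Suppose first that $\epsilon\delta\le n^{-1/2}$. Then $|h|\le s_0/(8\sqrt n)\le\delta$. Use the single law with propensity $1/2$ and regression $\mu'$. Its Kullback–Leibler divergence from $\mathbb P$ is at most $\sup h^2/\{\mu(1-\mu)\}\le1/(32n)$. Pinsker's inequality finishes this case.

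Otherwise $|h|\le s_0\epsilon\delta/8$. Partition the covariate space into $N=4n^2$ cells of equal probability. By (F2) there is a $\pm1$-valued function $S_0$ such that $S_0\,h\,b\,1_j$ integrates to zero on each cell, for every $j$. Multiply $S_0$ on each cell by an independent uniform sign to obtain $S$, and set

$$
\pi_S=\tfrac12\big(1+\tfrac\epsilon2S\big),\qquad \mu_S=\mu+h-2Sh/\epsilon .
$$

We have $|\pi_S-1/2|\le\epsilon/4$ and $|\mu_S-\mu|\le s_0\delta/2$, so these laws belong to the model. The risks depend on the regression only through its integrals against $b1_j$. They therefore equal the risks of $\mu'$.

At each covariate value, averaging over the sign gives $\mathbb E\pi_S=1/2$ and $\mathbb E(\pi_S\mu_S)=\mu/2$. So the mixture agrees with $\mathbb P^n$ conditionally on any covariates that fall in distinct cells. The probability of a shared cell is at most $n^2/N=1/4$. ∎

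## B Proofs

### B.1 Proof of Theorem 4.1

In a balanced pair, the numbers $\langle u_j,x\rangle$ are nonnegative and sum to at most $1$. Thus $\Omega\le1$. Taking a unit vector $u_1\in E_1$, $x=tu_1$, and all other $u_j=0$ shows that $\Omega(t)\ge t$. By (F1), $\Omega(t)\asymp t^\alpha$ for a rational $\alpha\in[0,1]$.

For the upper bounds on $\Omega$, fix a balanced pair and a group $j^*$ with $\|x\|_{j^*}\le t$. Suppose that a vector $y$ and numbers $\theta_j\ge0$ satisfy

$$
\Pi_{j^*}y=\Pi_{j^*}x,\qquad \|y-\theta_jx\|_j\le\theta_j\|x\|_j^2\quad\text{for all }j. \tag{4}
$$

Then $\langle u_j,y\rangle\ge\theta_j(\langle u_j,x\rangle-\|u_j\|\|x\|_j^2)\ge0$ for every $j$. Consequently

$$
\langle u_{j^*},x\rangle=\langle u_{j^*},y\rangle\le\Big\langle\sum_ju_j,y\Big\rangle\le\|y\|. \tag{5}
$$

It therefore suffices to find a short vector $y$ satisfying (4).

**General designs.** List the groups in increasing order of $\|x\|_j$. Keep a group if its subspace enlarges the span of the earlier ones. This gives spans $F_1\subsetneq\dots\subsetneq F_\ell$, with $\ell\le\min(m,k)$. Let $t_1\le\dots\le t_\ell$ be the values of $\|x\|_j$ at the kept groups. Let $x_s$ be the projection of $x$ onto $F_s$, so that $\|x_s\|\le Ht_s$ by (F3).

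The *level* of group $j$ is the least $s$ with $E_j\subseteq F_s$. A group of level $s$ has $\|x\|_j\ge t_s$. Let $s^*$ be the level of $j^*$. We may assume $t_{s^*}>0$, since otherwise $\langle u_{j^*},x\rangle=0$.

Put $K=mH$, $w_s=1$ for $s\le s^*$, and $w_{\ell+1}=0$. Define recursively

$$
M_s=\max_{s'\le s}w_{s'}t_{s'},\qquad w_s=\min\{w_{s-1},\,KM_{s-1}/t_s^2\}\quad(s^*<s\le\ell).
$$

Let $y=\sum_{s=1}^\ell(w_s-w_{s+1})x_s$. For a group $j$ of level $s$,

$$
\|y-w_sx\|_j\le T_s:=H\sum_{s'<s}(w_{s'}-w_{s'+1})t_{s'} .
$$

We claim that $T_s\le w_st_s^2$. For $s\le s^*$ we have $T_s=0$. For larger $s$ there are two cases.

- If $w_s=w_{s-1}$, then $T_s=T_{s-1}$, and the claim follows by induction.
- Otherwise $T_s\le KM_{s-1}=w_st_s^2$.

Hence (4) holds with $\theta_j=w_s$ for groups of level $s$.

For $s>s^*$ we have $w_st_s\le\min\{t_s,KM_{s-1}/t_s\}\le\sqrt{KM_{s-1}}$. As $M_{s-1}\le1\le K$, this gives $M_s\le\sqrt{KM_{s-1}}$. Since $M_{s^*}\le t$, we obtain $\|y\|\le KM_\ell\le K^2t^{2^{1-\ell}}$. By (5), $\alpha\ge2^{1-\min(m,k)}$.

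**Coordinate designs, upper bound on $\Omega$.** Consider walks that start at $j^*$ and alternate between groups and coordinates, where $i$ and $j$ are adjacent if $i\in I_j$. A step from a group to a coordinate has gain $1$. A step from coordinate $i$ to group $j$ has gain

$$
\min\{1,\ \sqrt k\,|x_i|/\|x\|_j^2\},
$$

which we take to be $1$ if $\|x\|_j=0$. The gain of a walk is the product of the gains of its steps. Let $\theta_j$ and $\theta_i'$ be the largest gains of walks ending at group $j$ and at coordinate $i$, or zero if there is no such walk. Put $y_i=\theta_i'x_i$.

For $i\in I_j$ we have $\theta_i'\ge\theta_j$. If the inequality is strict, then the step from $i$ to $j$ has gain below $1$, and so $\theta_i'|x_i|\le\theta_j\|x\|_j^2/\sqrt k$. Also $\theta'_i=1$ on $I_{j^*}$. This proves (4).

For a reachable coordinate $i$, take a shortest walk $j_1,i_1,j_2,\dots,j_\ell,i_\ell=i$ among those of maximal gain. If some $i_s$ belonged to an earlier group of the walk, we could shorten the walk without reducing its gain. So the walk is a chain, and $\ell\le d$.

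Let $M_s$ now denote $|x_{i_s}|$ times the gain accumulated up to $i_s$. Then $M_1\le t$. Using $|x_{i_{s+1}}|\le\|x\|_{j_{s+1}}$, the inequality $\min\{p,q/p\}\le\sqrt q$, and the fact that gains are at most $1$, we get $M_{s+1}\le(\sqrt k\,M_s)^{1/2}$. Therefore $|y_i|\le\sqrt k\,t^{2^{1-d}}$, and (5) gives $\Omega(t)\le k\,t^{2^{1-d}}$.

**Coordinate designs, lower bound on $\Omega$.** Take a chain of length $d$. Let $q=1/(2d^2)$ and $0<t\le q$, and put $t_s=q(t/q)^{2^{1-s}}$. Then $t=t_1\le\dots\le t_d\le q$ and $t_s^2=qt_{s-1}$. With coordinate vectors $\mathbf e_i$, define

$$
x=\sum_{s=1}^dt_s\mathbf e_{i_s},\qquad w_s=\frac{s\,t_d}{d\,t_s},\qquad u_{j_s}=w_s\mathbf e_{i_s}-w_{s-1}\mathbf e_{i_{s-1}} .
$$

The last term is absent for $s=1$, and $u_j=0$ for groups outside the chain.

We have $\|x\|\le1$, $\sum_ju_j=\mathbf e_{i_d}$, and $\langle u_{j_s},x\rangle=t_d/d$. The chain condition gives $\|x\|_{j_1}=t$ and $\|x\|_{j_s}^2\le d\,t_s^2$. For $s\ge2$,

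$$
\|u_{j_s}\|\,\|x\|_{j_s}^2\le\frac{2t_d}{t_{s-1}}\,d\,t_s^2=\frac{t_d}{d}.
$$

For $s=1$ the left side is $w_1t^2\le t_d/d$. So the pair is balanced, and

$$
\Omega(t)\ge\langle u_{j_1},x\rangle=\frac{(t/q)^{2^{1-d}}}{2d^3}. \tag{6}
$$

Together with the upper bound, this gives $\alpha=2^{1-d}$. ∎

### B.2 Proof of Theorem 4.2: upper bound

The following lemma bounds the cost of tightening the constraints, uniformly over programs.

**Lemma B.1.** *Let $f,g_1,\dots,g_m$ be differentiable convex functions. Suppose that $\|\nabla f\|\le1$, $\|\nabla g_j\|\le2$, $\nabla g_j\in E_j$ and $g_j(0)=0$, and that each $g_j$ satisfies the first inequality in (2). For $0<\rho\le1$ and $\tau\ge0$, let*

$$
W_\rho(\tau)=\min\{f(z):z\in\mathcal D,\ \ g_j(z)+\rho\|z\|_j\le\tau\text{ for all }j\}.
$$

*If $y\in\mathcal D$ and $g_j(y)\le0$ for all $j$, then*

$$
W_\rho(\tau)\le f(y)+C\rho\,(\rho+\tau/\rho)^{\alpha-1}.
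$$

*Proof.* Put $h_j=g_j+\rho\|\cdot\|_j$. Its subgradients lie in $E_j$ and have norm at most $3$. It satisfies the first inequality in (2) with any subgradient in place of the gradient.

*Step 1: the multipliers.* Let $\tau>0$, and let $z$ attain $W_\rho(\tau)$. The origin is strictly feasible. So there are multipliers $\gamma_j\ge0$, subgradients $p_j\in\partial h_j(z)$, and a vector $\nu$ in the normal cone of $\mathcal D$ at $z$ such that

$$
-\nabla f(z)=\nu+\sum_j\gamma_jp_j,\qquad \gamma_j\{h_j(z)-\tau\}=0 .
$$

If $\gamma_j>0$, comparing $h_j(z)=\tau$ with $h_j(0)=0$ gives

$$
\langle p_j,z\rangle\ge\tau+c_0\|z\|_j^2. \tag{7}
$$

Also $\langle\nu,z\rangle\ge R_0\|\nu\|$. Taking the inner product of the stationarity equation with $z$ now gives $R_0\|\nu\|\le\|z\|\le2R$. Hence $\|\sum_j\gamma_jp_j\|\le N:=1+2R/R_0$.

Let $\theta=\min\{c_0/3,1/(2R)\}$. By (7), the pair $x=\theta z$, $u_j=\gamma_jp_j/N$ is balanced. Theorem 4.1 and (7) give $\gamma_j(\tau+c_0\|z\|_j^2)\le C\|z\|_j^\alpha$. Therefore

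$$
\gamma_j\le C\min\{\|z\|_j^{\alpha-2},\ \tau^{\alpha/2-1}\}. \tag{8}
$$

By convexity and the KKT conditions, every $y'\in\mathcal D$ satisfies

$$
W_\rho(\tau)-f(y')\le\sum_j\gamma_j\big\{h_j(y')-\tau-c_0\|y'-z\|_j^2\big\}. \tag{9}
$$

*Step 2: the range $\tau\ge\tau_0:=\rho^2/(2c_0)$.* Take $y'=y$. Since $h_j(y)\le\rho\|z\|_j+\rho\|y-z\|_j$, the $j$th term in braces is at most

$$
\rho\|z\|_j-\tau+\rho^2/(4c_0)\le\rho\|z\|_j-\tau/2 .
$$

This is positive only if $\|z\|_j>\tau/(2\rho)$. For such a group, (8) bounds the summand by $C\rho\|z\|_j^{\alpha-1}$. As $\alpha\le1$, we get $W_\rho(\tau)-f(y)\le C\rho(\tau/\rho)^{\alpha-1}$. This proves the claim in this range, because $\tau/\rho\ge\rho$.

*Step 3: the range $\tau<\tau_0$.* For any $\tau'>0$, apply (9) at $\tau'$ with $y'$ a minimizer for $W_\rho(2\tau')$. The second bound in (8) gives

$$
W_\rho(\tau')-W_\rho(2\tau')\le C(\tau')^{\alpha/2}.
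$$

Compactness of $\mathcal D$ implies that $W_\rho(\tau')\to W_\rho(0)$ as $\tau'\downarrow0$. Since $\alpha>0$, we may sum over $\tau'=2^{-s}\tau_0$, $s\ge1$. With Step 2 this yields

$$
W_\rho(\tau)\le W_\rho(0)\le W_\rho(\tau_0)+C\tau_0^{\alpha/2}\le f(y)+C\rho^\alpha .
$$

In this range $\rho+\tau/\rho\asymp\rho$, so the proof is complete. ∎

Now take $\rho=C_0r$, with $r$ small enough that $2\rho\le1$, and work on the event $\Delta\le\rho$. Write $\hat z=\hat\beta-\beta^\circ$. By (3),

$$
g_j(\hat z)\le\hat g_j(\hat z)+\rho\|\hat z\|_j\le\tau,
$$

so the harm is at most $\tau$.

Let $z$ attain $W_{2\rho}(\tau)$. By (3) it is feasible for (1), and so $\langle\nabla\hat f(\hat z),z-\hat z\rangle\ge0$. Strong convexity of $f$ gives

$$
W_{2\rho}(\tau)=f(z)\ge f(\hat z)-\rho\|z-\hat z\|+c_0\|z-\hat z\|^2\ge f(\hat z)-\frac{\rho^2}{4c_0}.
$$

Lemma B.1 with $y=\beta^*-\beta^\circ$ bounds the regret by $Cr(r+\tau/r)^{\alpha-1}+Cr^2$. The first term dominates when $\tau\le cr$.

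If $\tau\ge4R\rho$, then $\beta^*-\beta^\circ$ is itself feasible for $W_{2\rho}(\tau)$. In that case the regret is at most $\rho^2/(4c_0)$. ∎

### B.3 Proof of Theorem 4.2: lower bound

For a balanced pair, define the *load* of group $j$ by

$$
\Gamma_j=\begin{cases}\langle u_j,x\rangle/\|x\|_j^2,&\|x\|_j>0,\\ \|u_j\|,&\|x\|_j=0.\end{cases}
$$

Always $\Gamma_j\ge\|u_j\|$. The next lemma turns any balanced pair into a classification problem whose multipliers are comparable to the loads.

**Lemma B.2.** *Let $(x,u)$ be balanced, let $\langle u_i,x\rangle>0$ for some group $i$, and let $0<\rho\le c_0\min\{r/4,\ \omega\|x\|_i\}$. Put*

$$
\mathcal E=\omega\rho\,\|x\|_i\,\Gamma_i-\frac{\tau}{c_0}\sum_{j=1}^m\Gamma_j .
$$

*There are regressions $\mu,\mu'$ satisfying the conditions of Lemma A.2 with the following properties.*

- *Every $\beta\in\mathbb R^k$ with harm at most $\tau$ under $\mu'$ has regret at least $\mathcal E$ under $\mu$.*
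- *The two total risks differ by at most $\rho R$ on $\mathcal B$.*

*Consequently $\mathfrak R_n(\tau)\ge\mathcal E$.*

*Proof.* We make $z^*=\omega x$ the solution under $\mu$ by prescribing the gradients $p_j=\nabla g_j(z^*)$. The number

$$
D_j=\langle\nabla g_j(z^*),z^*\rangle-g_j(z^*)
$$

does not depend on the regression. By (2), it lies between $c_0\omega^2\|x\|_j^2$ and $\omega^2\|x\|_j^2/8$. For $j\ge1$, set

$$
(p_j,\gamma_j)=
\begin{cases}
(0,\ 0), & u_j=0,\\[3pt]
\Big(\dfrac{D_ju_j}{\omega\langle u_j,x\rangle},\ \dfrac{\omega^2\langle u_j,x\rangle}{D_j}\Big), & u_j\ne0,\ \|x\|_j>0,\\[9pt]
\big(\omega u_j/\|u_j\|,\ \|u_j\|\big), & u_j\ne0,\ \|x\|_j=0 .
\end{cases}
$$

In each case $\|p_j\|\le\omega$, $\gamma_jp_j=\omega u_j$ and $\gamma_j\le\Gamma_j/c_0$. Also $\gamma_i\ge8\Gamma_i$. Put $p_0=-\sum_{j\ge1}(\omega u_j+p_j)$, so that $\|p_0\|\le(m+1)\omega$.

With $\Sigma_j^+$ the pseudoinverse, define

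$$
\mu(X)=\sigma\{(\beta^\circ+z^*)^\top b\}-b^\top\Sigma_G^+p_G .
$$

The second term is at most $(m+1)\omega/\lambda\le s_0/2$ in absolute value, so $\mu\in[s_0/2,1-s_0/2]$. Since $p_j\in E_j$, we have $\nabla g_j(z^*)=p_j$ for all $j\ge0$. This is where $E_0=\mathbb R^k$ is needed.

For $j\ge1$, we have $g_j(z^*)=\langle p_j,z^*\rangle-D_j$. This is nonpositive, and it is zero whenever $\gamma_j>0$. Finally, $\nabla f(z^*)=-\sum_{j\ge1}\gamma_jp_j$. The KKT conditions hold, so $\beta^\circ+z^*$ solves (P).

For the alternative, let $w=\Pi_ix/\|x\|_i$ and

$$
\mu'=\mu-\rho\,1(G=i)\,b^\top\Sigma_i^+w .
$$

Then $\|\mu'-\mu\|_\infty\le\rho/\lambda\le s_0r/16$. The change adds $\rho\langle w,\beta\rangle$ to $\mathcal L_i$ and leaves the other group risks fixed. This proves the second property.

For $y\in E_i$, consider the convex function

$$
\chi(y)=g_i(z^*+y)-\langle p_i,y\rangle+\rho\langle w,y\rangle,\qquad \chi(0)=0 .
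$$

If $\|y\|\le\rho/c_0$, then $\|y\|\le\omega$ and $z^*+y\in\mathcal D$. So (2) gives $\chi(y)\ge c_0\|y\|^2-\rho\|y\|$ on this ball. In particular $\chi\ge0$ on its boundary, and hence outside it by convexity. Thus, on all of $E_i$,

$$
\chi\ge-\rho^2/(4c_0)\ge-\tfrac14\omega\rho\|x\|_i .
$$

Suppose that $\beta^\circ+z$ has harm at most $\tau$ under $\mu'$. The constraint for group $i$ reads

$$
\chi\{\Pi_i(z-z^*)\}+\langle p_i,z-z^*\rangle+\omega\rho\|x\|_i\le\tau .
$$

Therefore $\langle p_i,z-z^*\rangle\le\tau-\frac34\omega\rho\|x\|_i$. For any other $j$ with $\gamma_j>0$, convexity gives $\langle p_j,z-z^*\rangle\le g_j(z)\le\tau$. It follows that

$$
f(z)-f(z^*)\ge-\sum_{j\ge1}\gamma_j\langle p_j,z-z^*\rangle\ge\tfrac34\gamma_i\,\omega\rho\|x\|_i-\tau\sum_{j\ge1}\gamma_j\ge\mathcal E .
$$

This proves the first property. If $\mathfrak R_n(\tau)<\mathcal E$, there would be an estimator for which the event $\{f(\hat\beta-\beta^\circ)-f(z^*)<\mathcal E\}$ contradicts Lemma A.2. ∎

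A pair that nearly attains $\Omega(t)$ need not be useful in Lemma B.2, because a group with very small $\|x\|_j$ may dominate the total load. The next lemma removes this difficulty.

**Lemma B.3.** *For all sufficiently small $t>0$, there are a balanced pair and a group $i$ such that*

$$
\|x\|_i\ge t,\qquad \Gamma_i\ge c\,t^{\alpha-2},\qquad \sum_j\Gamma_j\le C\,\Gamma_i .
$$

*Proof.* Call a balanced pair *$t$-separated* if every $\|x\|_j$ lies in $\{0\}\cup[t,1]$. Let $\Lambda(t)$ be the supremum of $\Gamma_j$ over $t$-separated pairs and groups with $\|x\|_j>0$, with an empty supremum equal to zero. Then $\Lambda(t)\le t^{-2}$, and $\Lambda$ is semialgebraic. We first show that $\Lambda(t')\ge c\,(t')^{\alpha-2}$ for arbitrarily small $t'$.

*Step 1: an auxiliary problem.* Fix $t\in(0,1]$. By Theorem 4.1, there are a balanced pair and a group $j^*$ with $\|x\|_{j^*}\le t$ and $\langle u_{j^*},x\rangle\ge c_1t^\alpha$, where $c_1>0$ does not depend on $t$. Write $\bar u=\sum_ju_j$.

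Define $K_j\subseteq E_j$ as follows.

- If $\|x\|_j=0$, let $K_j=\{0\}$.
- If $\|x\|_j>0$ and $u_j=0$, let $K_j$ be the ball with diameter $[0,\Pi_jx]$.
- Otherwise, let $K_j$ be the ball whose boundary contains $0$ and $\Pi_jx$ and whose outer normal at $\Pi_jx$ points along $u_j$. Its radius is $\|u_j\|\|x\|_j^2/(2\langle u_j,x\rangle)$.

Each ball has radius at most $1/2$ and has $0$ on its boundary. So its outer unit normal $\nu$ at any boundary point $p$ satisfies

$$
\langle\nu,p\rangle=\|p\|^2/(2\,\mathrm{radius})\ge\|p\|^2. \tag{10}
$$

In all three cases, $\langle u_j,p\rangle\le\langle u_j,x\rangle$ for $p\in K_j$.

Let $c_2=c_1/(4m)$, and let $z$ minimize

$$
\Phi(z)=-\langle\bar u,z\rangle+c_2\sum_j\min\{\|z\|_j,2t\}^\alpha
$$

over the compact set $\{\|z\|\le1,\ \|z\|_{j^*}\le t,\ \Pi_jz\in K_j\text{ for all }j\}$. This set contains $x$, and $\Phi(x)\le-\langle\bar u,x\rangle+c_1t^\alpha/2$. Any feasible point with $\Pi_{j^*}z=0$ has $\Phi(z)\ge-\langle\bar u,x\rangle+c_1t^\alpha$. So the minimizer satisfies $0<\|z\|_{j^*}\le t$.

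*Step 2: the minimizer yields a balanced pair.* Let $J=\{j:\|z\|_j=0\}$, and restrict the problem to the subspace $\bigcap_{j\in J}E_j^\perp$. For $j\notin J$, replace the minimum in $\Phi$ by a branch that is active at $z$. The new objective is at least $\Phi$, equals $\Phi$ at $z$, and is smooth near $z$. So $z$ still minimizes it.

By (10), the direction $-z$ strictly decreases every active inequality constraint of the restricted problem. The Mangasarian–Fromovitz condition therefore holds, and the KKT conditions give

$$
\bar u=\sum_ju_j'+\gamma z,\qquad u_j'\in E_j,\quad\gamma\ge0,
$$

where $\gamma=0$ unless $\|z\|=1$.

For $j\notin J$, the vector $u_j'$ is a nonnegative combination of $\Pi_jz$ and, if the constraint is active, the outer normal of $K_j$ at $\Pi_jz$. Both belong to the convex cone

$$
\{p\in E_j:\langle p,z\rangle\ge\|p\|\|z\|_j^2\}.
$$

For $j\in J$, this cone is all of $E_j$. If $\gamma>0$, taking the inner product with $z$ gives $\gamma\le\langle\bar u,z\rangle$, and hence $\|\bar u-\gamma z\|\le\|\bar u\|\le1$. Thus $(z,u')$ is balanced.

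Let $t'=\|z\|_i$ be the smallest positive value among the $\|z\|_j$. Then $t'\le t$, and the pair is $t'$-separated. The gradient of the penalty alone contributes $c_2\alpha(t')^\alpha$ to $\langle u_i',z\rangle$, and the other contributions are nonnegative. Hence $\Lambda(t')\ge c_2\alpha(t')^{\alpha-2}$.

Since $t$ was arbitrary, (F1) now gives $\Lambda(t)\ge c\,t^{\alpha-2}$ for *all* sufficiently small $t$.

*Step 3: the total load.* Take a $t$-separated pair that attains at least $\Lambda(t)/2$. Let $i$ have the largest load among the groups with $\|x\|_j>0$. For small $t$ we have $\Gamma_i\ge1$.

The sum of the $u_j$ over the groups with $\|x\|_j=0$ has norm at most $1+m\Gamma_i$. By (F3), we can redistribute this sum among those groups so that their loads total at most $H(1+m\Gamma_i)$. The pair remains balanced, and now $\sum_j\Gamma_j\le C\Gamma_i$. ∎

We can now prove the lower bound. Take $\rho=c_0r/4$ and $t=K(r+\tau/r)$, where $K\ge1/(4\omega)$ is a large constant. If $r\le c$ and $\tau\le cr$, with $c$ chosen small after $K$, then Lemma B.3 applies. The resulting pair satisfies the conditions of Lemma B.2. Since $rt\ge K\tau$, for large $K$ we obtain

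$$
\mathfrak R_n(\tau)\ge\Gamma_i\Big(\frac{\omega c_0}{4}\,rt-\frac{C\tau}{c_0}\Big)\ge\frac{\omega c_0}{8}\,rt\,\Gamma_i\ge c\,r\,(r+\tau/r)^{\alpha-1}. \tag{11}
$$

It remains to show that $\mathfrak R_n(\tau)\ge cr^2$ for every $\tau$. Choose $\beta'$ at distance $s_0r/4$ from $\beta^\circ$, with $r$ small enough that this distance is at most $R_0/2$. Put $\mu=\sigma(b^\top\beta^\circ)$ and $\mu'=\sigma(b^\top\beta')$. These satisfy the conditions of Lemma A.2.

Under either regression, the generating coefficient minimizes every $\mathcal L_j$ and therefore solves (P). By (2) and convexity, any point at distance at least $s_0r/8$ from that solution has regret at least $c_0(s_0r/8)^2$. No point is closer than $s_0r/8$ to both solutions, so Lemma A.2 gives the claim. ∎

### B.4 Proof of Corollary 4.1

**Upper bounds.** Work on the event $\Delta\le\rho:=C_0r$. Let $\hat z$ and $\hat v$ be the centered solution and the value of the unadjusted program. By (3), a minimizer for $W_\rho(0)$ is feasible for that program. Lemma B.1 then gives

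$$
\hat v\le W_\rho(0)+R\rho\le v^*+Cr^\alpha .
$$

For the reverse inequality, put $w_j=\Pi_j\hat z/\|\hat z\|_j$, with $w_j=0$ if $\|\hat z\|_j=0$. Let $\tilde g_j(z)=g_j(z)-\rho\langle w_j,z\rangle$. By (3), $\tilde g_j(\hat z)\le0$. Lemma B.1, applied to the functions $\tilde g_j$ with $y=\hat z$, gives $z\in\mathcal D$ such that

$$
g_j(z)\le\tilde g_j(z)+\rho\|z\|_j\le0,\qquad f(z)\le f(\hat z)+C\rho^\alpha .
$$

Hence $v^*\le f(z)\le\hat v+Cr^\alpha$.

On the same event, the solution of (1) with $\tau=0$ and $\rho=C_0r$ is feasible for (P). Strong convexity and the optimality of $\beta^*$ give $c_0\|\hat\beta-\beta^*\|^2\le\operatorname{regret}(\hat\beta)\le Cr^\alpha$.

**Lower bounds.** Use the regressions $\mu,\mu'$ behind (11), with $\tau=0$. Let $(\beta^*,v^*)$ and $(\beta',v')$ be the corresponding solutions and values. The point $\beta'$ does no harm under $\mu'$, so its regret under $\mu$ is at least $cr^\alpha$.

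The risk is $1$-Lipschitz, so $\|\beta'-\beta^*\|\ge cr^\alpha$. Lemma B.2 also gives $v'-v^*\ge cr^\alpha-Cr$, which is at least $cr^\alpha/2$ when $\alpha<1$ and $r$ is small. By Lemma A.2, neither quantity can be estimated to within a third of its separation. ∎

### B.5 Proof of Proposition 5.1

In this design $R=R_0=1$ and $\lambda=1/(4m)$. Up to absolute constants, $c_0$ is therefore $m^{-1}$ and $\omega$ is $m^{-2}$. The sequence $(j_s,i_s)=(s,s)$, $s=1,\dots,m$, is a chain.

Use the balanced pair constructed for (6), with $d=m$ and $t=qr/2$. This is allowed because $r\le2$. Apply Lemma B.2 with $i=1$, $\tau=0$ and $\rho=c_0\omega t$, noting that $\|x\|_1=t$ and $\omega t\le r/4$. We obtain

$$
\mathfrak R_n(0)\ge c_0\omega^2t^2\,\Gamma_1=c_0\omega^2\langle u_1,x\rangle=\frac{c_0\omega^2}{2m^3}\Big(\frac r2\Big)^{2^{1-m}}\ge c\,m^{-8}\,n^{-1/2^m},
$$

where the last step uses $r\ge n^{-1/2}$. ∎
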